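\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\thetaML}{\theta^{\mathrm{ML}}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\Tr}{Tr}

\title{Laplace's rule of succession to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Given a model $p_\theta$ and observations $x_1,\ldots,x_t$, the Bayesian
prediction of $x_{t+1}$ is an integral over $\theta$. For a coin, one can
instead append fictitious observations to the sample and use the maximum
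likelihood (ML) estimate. One head and one tail give Laplace's rule of
succession, which is Bayesian for the uniform prior. Half a head and half a
tail give the rule of Krichevsky and Trofimov \cite{KT81}, which is Bayesian
for the Jeffreys prior.

Ollivier \cite[Theorem~1]{Oll15} proved an approximate version of this for
every exponential family on a compact sample space and every smooth prior. He
refits the model once for each possible value of a single fictitious
observation, forms a weighted \emph{sequential normalized maximum likelihood}
(SNML) predictor from these refits, and averages it with the ML predictor. The
result is within $O(1/t^2)$ of the Bayesian predictor. Related one-step rules
match the Bayesian regret up to a constant \cite{KGR10,KG11}. Exact agreement
between SNML and Jeffreys prediction is rare: in dimension one it essentially
occurs only for the Gaussian, Gamma and Tweedie-$3/2$ families
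\cite{HB12,BGH13}.

We show that with $k$ fictitious observations, the error for exponential
families drops to $O(1/t^{k+1})$, and that the sample space need not be
compact (Theorem~\ref{thm:exp}). The rule is an explicit linear combination of
the normalized maximum likelihood predictors that look $1,\ldots,k$ steps
ahead. Its coefficients depend only on $t$ and $k$. No rule based on the same
refits has a better exponent for all exponential families
(Theorem~\ref{thm:lower}).

We then remove the exponential family assumption. For curved models,
Ollivier's mixture can be wrong at order $1/t$. Nevertheless, a change of
coefficients and a longer, but still bounded, lookahead reach any prescribed
order in general smooth models, whether or not the data come from the model
(Theorem~\ref{thm:smooth}).

Expansions of posterior integrals to high order are classical
\cite{TK86,KTK90}, and they are our main tool. They involve more and more
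derivatives of the likelihood and of the prior. The rules below use only
maximized likelihoods and the values, at the maximizers, of the density of the
prior with respect to the Jeffreys prior. To our knowledge, $O(1/t^2)$ for
exponential families was the best general result for rules of this kind.

\paragraph{Notation and statement.}
Let $(p_\theta)$ be positive probability densities with respect to a
$\sigma$-finite measure on a space $\X$, indexed by an open set
$\Theta\subset\R^d$ and extended to sequences by independence. We abbreviate
the sample $x_{1:t}$ to $x$ and denote concatenation by juxtaposition. The ML
estimate for a sequence $s$ is $\thetaML(s)$, and $\hth\deq\thetaML(x)$. The
Fisher matrix and the observed information are
\[
\I(\theta)\deq-\E_{z\sim p_\theta}\partial_\theta^2\ln p_\theta(z),
\qquad
J\deq-\tfrac1t\,\partial_\theta^2\ln p_\theta(x)\big|_{\theta=\hth},
\]
and $\I$ alone means $\I(\hth)$. The prior, possibly improper, is
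$\pi(\mathrm d\theta)=\beta(\theta)\sqrt{\det\I(\theta)}\dd\theta$ with
$\beta$ smooth and positive. Each sequence $s$ has a marginal likelihood and a
weighted maximized likelihood,
\begin{equation}
B(s)\deq\int p_\theta(s)\,\pi(\mathrm d\theta),
\qquad
W(s)\deq\beta(\thetaML(s))\,p_{\thetaML(s)}(s).
\end{equation}
The Bayesian predictor is $p^\pi(y)\deq B(xy)/B(x)$; we leave the conditioning
on $x$ implicit.

The \emph{$m$-step lookahead predictor} $p^{(m)}$ uses $W$ in place of $B$,
pretending that the sequence will stop at time $t+m$:
\begin{equation}
S_m(y)\deq\int_{\X^{m-1}}W(xys)\dd s,
\qquad
Z_m\deq\int_\X S_m(y)\dd y,
\qquad
p^{(m)}(y)\deq\frac{S_m(y)}{Z_m},
\end{equation}
with $S_1(y)=W(xy)$.\footnote{For constant $\beta$ this is the conditional
form of Shtarkov's distribution \cite{Sht87}, called CNML-2 in
\cite[Chapter~11]{Gru07}, where weights such as $\beta$ appear as luckiness
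functions. The case $m=1$ is the last-step minimax rule \cite{TW00}, which is
the SNML of \cite{HB12,BGH13}. The SNML variant in \cite{Oll15} keeps only the
likelihood of $y$ after refitting.} For a given $k\geq1$, set
\begin{equation}
\omega_m\deq\frac{(-1)^{k-m}}{(m-1)!\,(k-m)!},\qquad 1\leq m\leq k.
\end{equation}

\begin{thm}
\label{thm:exp}
Let $p_\theta$ be an exponential family with sufficient statistic $T$,
satisfying assumption \textup{(E)} below, and let $k\geq1$. Then
\begin{equation}
\label{eq:rule}
\hat p_k\deq\sum_{m=1}^k\omega_m\,(t+m)^{k-1}\,p^{(m)}
\end{equation}
has total mass $1$ and satisfies
$\int|\hat p_k(y)-p^\pi(y)|\dd y=O(1/t^{k+1})$. Moreover, for some $\eps>0$,
\begin{equation}
\label{eq:pointwise}
\hat p_k(y)=p^\pi(y)\left(1+O\!\left(\frac{1+|T(y)|}{t^{k+1}}\right)\right)
\end{equation}
uniformly over all $y$ with $|T(y)|\leq\eps t$.
\end{thm}

For instance, $(t+2)\,p^{(2)}-(t+1)\,p^{(1)}$ is Bayesian up to $O(1/t^3)$. If
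$T$ is bounded, then for large $t$ the estimate \eqref{eq:pointwise} covers
every $y$, so $\hat p_k$ is a probability density despite the alternating
signs. If $T$ is unbounded, the renormalized positive part of $\hat p_k$
satisfies the same two bounds.

The case $k=1$ with bounded $T$ is Ollivier's theorem. To see this, let
$\sigma\deq\partial_\theta\ln p_\theta(y)$ at $\hth$. Then
$\theta_y\deq\thetaML(xy)=\hth+\frac1tJ^{-1}\sigma+O(1/t^2)$
\cite[Proposition~2]{Oll15}. Setting
$a(y)\deq\sigma^\top J^{-1}(\frac12\sigma+\partial_\theta\ln\beta(\hth))$, a
Taylor expansion gives
\begin{equation}
\label{eq:k1}
\begin{aligned}
W(xy)&=W(x)\,p_{\hth}(y)\left(1+a(y)/t+O(1/t^2)\right),\\
\beta(\theta_y)^2p_{\theta_y}(y)&=\beta(\hth)^2\,p_{\hth}(y)
\left(1+2a(y)/t+O(1/t^2)\right).
\end{aligned}
\end{equation}
After normalization, the first line is $p^{(1)}$ and the second is the weighted
SNML predictor of \cite{Oll15}. So the average of the latter with $p_{\hth}$
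is $p^{(1)}$ up to $O(1/t^2)$.

For a general model, we replace the sample size $t+m$ in \eqref{eq:rule} with
$Z_m^{2/d}$, and rescale the coefficients so that they add up to $1$.

\begin{thm}
\label{thm:smooth}
Let $p_\theta$ be a smooth model of dimension $d$, not necessarily
exponential, satisfying assumption \textup{(S)} below. Let $N\geq1$ and
$k=4dN+1$. Then, uniformly over $y\in\X$,
\begin{equation}
\label{eq:rule2}
\frac{\sum_{m=1}^k\omega_m\,Z_m^{8N}\,p^{(m)}(y)}
{\sum_{m=1}^k\omega_m\,Z_m^{8N}}
=p^\pi(y)\left(1+O(1/t^{N+1})\right).
\end{equation}
\end{thm}

On an alphabet with $A$ letters, either rule needs fewer than
$\binom{A+k}{k}$ refits, whatever the value of $t$. On a continuous space they
require integrals over $\X^k$. The coefficients are of order $t^{k-1}$, so the
refits must be accurate; we make no claim about numerical efficiency.

\paragraph*{Regularity assumptions.}
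The data are an individual sequence. As in \cite{Oll15}, $\hth$ is assumed to
lie in a fixed compact set $K\subset\Theta$. All estimates hold for $t$ large
enough, uniformly over the samples that satisfy the assumptions. The implied
constants, and the generic positive constants $c$ and $C$, may depend on the
model, the prior, $K$, the constants below, and the orders of the expansions.

Assumption (E) is that $p_\theta(z)=\exp(\theta^\top T(z)-\psi(\theta))$ is a
minimal exponential family, that $\Theta$ is its full natural parameter space
and is open, and that for some fixed finite sequence $x^0$, the function
$g(\theta)\deq p_\theta(x^0)$ is $\pi$-integrable. When $T$ is unbounded we
also require
\begin{equation}
\label{eq:E}
\sup_\theta\beta(\theta)g(\theta)<\infty,
\qquad
\int_\X\sup_\theta\big(g(\theta)\,p_\theta(z)\big)\dd z<\infty.
\end{equation}
Thus the posterior and the SNML predictor should be normalizable after some
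initial sample. Poisson distributions, and Gaussians with unknown mean and
variance, satisfy this with the Jeffreys prior. We discard a null set so that
$T$ takes its values in its closed convex support. The mean map $\partial\psi$
is a diffeomorphism from $\Theta$ onto the interior of that set
\cite[Chapter~9]{BN78}, so every extension of $x$ has an ML estimate.

Assumption (S) is that $\ln p_\theta(z)$ is smooth in $\theta$, that each of
its derivatives of positive order is bounded on $K'\times\X$ for every compact
$K'\subset\Theta$, and that $\I(\theta)$ is positive definite. In addition,
the function $G(\theta)\deq\frac1t\ln(p_{\hth}(x)/p_\theta(x))$ must satisfy
\begin{equation}
\label{eq:S}
\begin{gathered}
G(\theta)\geq c_0\min(1,|\theta-\hth|^2),\\
p_\theta(z)\leq C_0\,e^{C_0G(\theta)}p_{\hth}(z),
\qquad
\int e^{-C_0G}\dd\pi\leq C_0
\end{gathered}
\end{equation}
for all $\theta$ and $z$, with fixed constants $c_0,C_0>0$. The first
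inequality says that the maximum of the likelihood is unique and
non-degenerate, uniformly in $t$. The other two control distant parameters,
and are automatic for a finite alphabet and a proper prior. We do not assume
that $J$ is close to $\I$.

\paragraph{Computing the lookahead predictors.}
We derive each of the two theorems from a description of how $p^{(m)}$ depends
on $m$. These descriptions are proved at the end of the paper.

Barron, Roos and Watanabe \cite{BRW14} observed that for a finite-valued
sufficient statistic, under a linear independence condition, normalized
maximum likelihood is a Bayes mixture for a signed prior that depends on the
horizon. They use this to compute its marginals. We use an asymptotic form of
their idea, in which the prior is a polynomial in the inverse of the horizon.

\begin{prop}
\label{prop:exp}
Assume \textup{(E)} and fix $k,M\geq1$. There exist $\eps,u_0>0$ and smooth
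compactly supported functions $\beta_1,\ldots,\beta_{M-1}$ on $\Theta$,
independent of the data, such that the priors
\[
\pi_u(\mathrm d\theta)\deq
\Big(\beta(\theta)+\sum_{b=1}^{M-1}u^b\beta_b(\theta)\Big)
\sqrt{\det\I(\theta)}\dd\theta
\]
satisfy $\pi/2\leq\pi_u\leq2\pi$ for $0\leq u\leq u_0$, and
\begin{equation}
\label{eq:perturbed}
p^{(m)}(y)=p^{\pi_{1/(t+m)}}(y)\left(1+O(t^{-M})\right)
\end{equation}
for $m\leq k$ and $|T(y)|\leq\eps t$. The set $\{|T|>\eps t\}$ has mass
$O(e^{-ct})$ under $p^{(m)}$ and under $p^\pi$, and
$\int_{|T|\leq\eps t}|T(y)|\,p^\pi(y)\dd y=O(1)$.
\end{prop}

The Bayesian predictor corresponds to $u=0$, and we know the predictors at the
points $u_m\deq1/(t+m)$. So we can apply Richardson
extrapolation.\footnote{The higher-order jackknife \cite{SGO71} uses the same
extrapolation in the inverse sample size, with deleted rather than added
observations, to reduce the bias of an estimator.} These points are much
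closer to each other than to $0$, which is why \eqref{eq:perturbed} is needed
to an order higher than the final error.

Take $M=2k$ and $|T(y)|\leq\eps t$, and set $\delta\deq(1+|T(y)|)/t$. Let
$e_b(s)$ be the mean of $\beta_b/\beta$ under the posterior for $\pi$ given
$s$. Then
\begin{equation}
\frac{p^{\pi_u}(y)}{p^\pi(y)}=1+\phi(u),
\qquad
\phi(u)\deq\frac{\sum_{b\geq1}u^b\,(e_b(xy)-e_b(x))}
{1+\sum_{b\geq1}u^b\,e_b(x)}.
\end{equation}
By Laplace's method (see \eqref{eq:Ln} below),
$e_b(s)=(\beta_b/\beta)(\thetaML(s))+O(1/t)$ for $s=x$ and $s=xy$. Appending
$y$ moves the mean parameter by $O(\delta)$, and $\beta_b/\beta$ is a
Lipschitz function of that parameter. Hence $e_b(xy)-e_b(x)=O(\delta)$. The
denominator of $\phi$ has bounded coefficients and is at least $1/2$ on
$[0,u_0]$, so $\phi^{(k)}=O(\delta)$ on this interval.

The Lagrange coefficients for evaluating at $0$ from the nodes
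$u_1,\ldots,u_k$ are
\[
\prod_{l\neq m}\frac{u_l}{u_l-u_m}=\prod_{l\neq m}\frac{t+m}{m-l}
=\omega_m(t+m)^{k-1}.
\]
In particular they add up to $1$. Since $\phi(0)=0$, the interpolation error
formula gives
\[
\Big|\sum_m\omega_m(t+m)^{k-1}\phi(u_m)\Big|
\leq\frac{u_1\cdots u_k}{k!}\sup_{[0,u_0]}|\phi^{(k)}|=O(\delta/t^k).
\]
The remainders in \eqref{eq:perturbed} contribute
$O(t^{k-1-M})=O(t^{-k-1})$. This gives \eqref{eq:pointwise}. Integrating over
$y$ with the last sentence of Proposition~\ref{prop:exp} completes the proof
of Theorem~\ref{thm:exp}.

\paragraph{Beyond exponential families.}
In a general model, the ratio $W(x)/B(x)$ contains the factor
$\sqrt{\det J/\det\I}$. This is the familiar obstacle to minimax regret for
the Jeffreys mixture \cite{TB24}. It is not a function of $\hth$, so it cannot
be absorbed into the prior. However, its evolution along fictitious
observations is governed by
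\begin{equation}
q(v)\deq\frac{\det(J+v\I)}{\det\I}.
\end{equation}
This is a monic polynomial of degree $d$. Under (S) its coefficients are
bounded and $q\geq c$ on $[0,\infty)$. Set $v_m\deq(m-1)/t$ and
$\gamma\deq\int_{\R^d}e^{-|\theta|^2/2}\dd\theta$.

\begin{prop}
\label{prop:smooth}
Assume \textup{(S)} and fix $k,M\geq1$. Then for $m\leq k$ and $y\in\X$,
\begin{equation}
\label{eq:Sm}
S_m(y)=\gamma^{-1}t^{d/2}B(xy)\sqrt{q(v_m)}\,
\left(R(v_m,y)+O(t^{-M})\right)
\end{equation}
where
\begin{equation}
\label{eq:R}
R(v,y)=1+\sum_{i=1}^{2M}\frac1{t^i}\,\frac{P_i(v,y)}{q(v)^{4i}}.
\end{equation}
Here $P_i$ is a polynomial in $v$ of degree at most $4di$. Its coefficients
may depend on $t$, $x$ and $y$, but not on $m$, and are uniformly bounded.
Moreover
\begin{equation}
\label{eq:Rinfty}
\lim_{v\to\infty}R(v,y)=1+O(t^{-M/2}).
\end{equation}
\end{prop}

A high power of $Z_m$ will clear the denominators in \eqref{eq:R}. Take
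$k=4dN+1$ and $M=k+N$, so that $M/2\geq N+1$. Let
$\bar R(v)\deq\int R(v,y)\,p^\pi(y)\dd y$. Integrating \eqref{eq:Sm} gives
\begin{equation}
\label{eq:Zm}
Z_m=\kappa\sqrt{q(v_m)}\,\left(\bar R(v_m)+O(t^{-M})\right),
\qquad\kappa\deq\gamma^{-1}t^{d/2}B(x).
\end{equation}
Therefore, with $\Phi(v)\deq q(v)^{4N}\bar R(v)^{8N-1}R(v,y)$,
\[
Z_m^{8N}p^{(m)}(y)=\kappa^{8N}p^\pi(y)\left(\Phi(v_m)+O(t^{-M})\right).
\]

The product $\bar R^{8N-1}R$ is again a finite sum
$\sum_{i\geq0}t^{-i}Q_i/q^{4i}$, where $Q_i$ has degree at most $4di$ and
bounded coefficients. Its limit at infinity is $1+O(t^{-N-1})$ by
\eqref{eq:Rinfty}, and the terms with $i>N$ contribute $O(t^{-N-1})$ to this
limit. So the terms with $i\leq N$ contribute to $\Phi$ a polynomial of degree
$4dN=k-1$ with leading coefficient $1+O(t^{-N-1})$. The rest of $\Phi$ is
$O(t^{-N-1})$ on $[0,1]$, together with its derivatives. By the mean value
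theorem for divided differences, for some $v_*\in[v_1,v_k]$,
\[
t^{k-1}\sum_{m=1}^k\omega_m\Phi(v_m)=\frac{\Phi^{(k-1)}(v_*)}{(k-1)!}
=1+O(t^{-N-1}).
\]
Since $t^{k-1-M}=t^{-N-1}$, we obtain
\[
\sum_{m=1}^k\omega_mZ_m^{8N}p^{(m)}(y)
=\kappa^{8N}t^{1-k}\,p^\pi(y)\left(1+O(t^{-N-1})\right).
\]
Dividing this identity by its integral over $y$, which is positive for large
$t$, proves Theorem~\ref{thm:smooth}.

\paragraph{Intrinsic viewpoint.}
Both rules are invariant under reparametrization, because $W$ is. So is $q$,
the characteristic polynomial of $-\I^{-1}J$. The matrix
$t(J+v_m\I)=tJ+(m-1)\I$ is the observed information of the data plus the
expected information of $m-1$ further outcomes. Its eigenvalues with respect
to the Fisher metric can be read as $d$ effective sample sizes, one for each
direction. By \eqref{eq:Zm}, $Z_m^{2/d}$ is approximately proportional to
their geometric mean.

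The poles of $R$ lie where one of these sample sizes vanishes. In an
exponential family, $J=\I$ and the poles coincide. In a curved model there can
be $d$ distinct poles, which depend on the data. The rule \eqref{eq:rule2}
cancels them without having to locate them.

\paragraph{Lower bounds.}
The exponent in Theorem~\ref{thm:exp} is limited by the information contained
in the refits, however they are combined. Furthermore, the lookahead in
Theorem~\ref{thm:smooth} has to grow with the dimension.

\begin{thm}
\label{thm:lower}
\textup{(a)} Let $k\geq1$. In the multinomial family on $2k+2$ letters there
are two priors $\pi_\pm$, with smooth densities
$\beta_\pm\in[\frac12,\frac32]$ with respect to the Jeffreys prior, that have
the following property. Whenever all letters are equally frequent in $x$, the
functions $\beta_+$ and $\beta_-$ agree at $\thetaML(xs)$ for every $s$ of
length at most $k$, and yet
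\[
\sum_y|p^{\pi_+}(y)-p^{\pi_-}(y)|\geq c/t^{k+1}.
\]
Hence no predictor that accesses the prior only through these values has error
$o(1/t^{k+1})$ for both priors.

\textup{(b)} For each $d\geq1$ there are a $d$-dimensional model on a finite
alphabet and arbitrarily long samples, satisfying \textup{(S)} with the
Jeffreys prior $\pi$, such that
\[
\sum_y\Big|\sum_{m=1}^dw_m\,p^{(m)}(y)-p^\pi(y)\Big|\geq c/t
\]
for all real numbers $w_1,\ldots,w_d$ adding up to $1$.
\end{thm}

With $k=1$, part (a) shows that the rate $1/t^2$ of \cite{Oll15} is optimal
for one fictitious observation. The computation \eqref{eq:k1} remains valid
under (S), so part (b) with $d=1$ shows that the mixture of \cite{Oll15} does
not achieve this rate in general curved models. For accuracy $O(1/t^{N+1})$ in
all smooth models of dimension $d$, the shortest lookahead that suffices for a
combination of the $p^{(m)}$ lies between $d+1$ and $4dN+1$. We do not know
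its exact value.

\paragraph{Proofs.}
We use Laplace's method in the following form. Consider smooth functions $F$,
each defined on a closed ball $U$ of a fixed radius $\rho$. Call a family of
such functions \emph{tame} if their derivatives of each positive order are
uniformly bounded, $-\partial^2F$ is uniformly positive definite on $U$, and
each $F$ has a critical point $\theta_F$ within $\rho/2$ of the center of $U$.
Let $H_F\deq-\partial^2F(\theta_F)$, and let $\tilde F$ be $F$ minus its
second-order Taylor polynomial at $\theta_F$. Then for every $M$, as
$n\to\infty$,
\begin{equation}
\label{eq:laplace}
\int_Ue^{nF}\varphi\dd\theta=
\frac{\gamma\,e^{nF(\theta_F)}}{n^{d/2}\sqrt{\det H_F}}
\Big(\sum_{b<M}n^{-b}D_b^F\varphi+O(n^{-M})\Big)
\end{equation}
where
\begin{equation}
\label{eq:Db}
D_b^F\varphi\deq\sum_{\substack{r-f=b\\2r\geq3f\geq0}}\frac1{2^r\,r!\,f!}
\left(\Tr(H_F^{-1}\partial^2)\right)^r(\tilde F^f\varphi)(\theta_F).
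\end{equation}
The remainder is uniform over a tame family and over functions $\varphi$
bounded in every $C^l(U)$. This is \cite[Theorem~7.7.5]{Hor90} for a purely
imaginary phase, after inserting a cutoff. Note that
$D_0^F\varphi=\varphi(\theta_F)$ and that $r\leq3b$ in \eqref{eq:Db}. Since
$\tilde F$ vanishes to third order, at most $2r-3f\leq2b$ derivatives fall on
$\varphi$.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Let $K'\subset\Theta$ be a compact neighborhood of $K$. Choose $\rho>0$ so
that the closed $\rho$-neighborhood of $K'$ lies in $\Theta$ and
$\E_{p_{\theta'}}e^{2\rho|T|}\leq C$ for $\theta'\in K'$. Let
\[
D(\theta'\|\theta)=\psi(\theta)-\psi(\theta')
-(\theta-\theta')^\top\partial\psi(\theta')
\]
be the Kullback--Leibler divergence. If a sequence $s$ has length $n$ and ML
estimate $\theta'$, then
\begin{equation}
\label{eq:robust}
p_\theta(s)=p_{\theta'}(s)\,e^{-nD(\theta'\|\theta)}.
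\end{equation}
For $\theta'\in K'$ and $\theta\in\Theta$, strong convexity near $\theta'$ and
convexity elsewhere give
$D(\theta'\|\theta)\geq c\min(|\theta-\theta'|,|\theta-\theta'|^2)$. If $x^0$
has length $t_0$, then
\[
\ln g(\theta)\geq-C-C|\theta-\theta'|-t_0D(\theta'\|\theta)
\geq-C'-C'D(\theta'\|\theta).
\]
Consequently, for large $n$,
\begin{equation}
\label{eq:far}
e^{-nD(\theta'\|\theta)}\leq Ce^{-cn}g(\theta)^i
\qquad\text{if }\theta'\in K',\ |\theta-\theta'|>\rho,\ 1\leq i\leq k+1.
\end{equation}

\emph{The perturbed prior.} For smooth $\varphi$ with $|\varphi|\leq C\beta$,
define
\[
\mathcal L_n\varphi(\theta')\deq\gamma^{-1}n^{d/2}
\int_\Theta e^{-nD(\theta'\|\theta)}\varphi(\theta)
\sqrt{\det\I(\theta)}\dd\theta.
\]
On the ball of radius $\rho$ around $\theta'$, apply \eqref{eq:laplace} to
$F=-D(\theta'\|\cdot)$, for which $H_F=\I(\theta')$. Outside this ball, apply
\eqref{eq:far} with $i=1$. Uniformly on $K'$, this gives
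\begin{equation}
\label{eq:Ln}
\mathcal L_n\varphi=\varphi+\sum_{b=1}^{M-1}n^{-b}\mathcal D_b\varphi
+O(n^{-M})
\end{equation}
where the $\mathcal D_b$ are linear differential operators with smooth
coefficients on $\Theta$.

Let $\chi$ be smooth, compactly supported in $\Theta$, and equal to $1$ on
$K'$. Set $\beta_0\deq\beta$ and, recursively,
$\beta_b\deq-\chi\sum_{i=1}^b\mathcal D_i\beta_{b-i}$. The ratios
$\beta_b/\beta$ are bounded, so $\pi/2\leq\pi_u\leq2\pi$ for small $u$. By
construction,
\[
\mathcal L_n\Big(\sum_{b<M}n^{-b}\beta_b\Big)=\beta+O(n^{-M})
\qquad\text{on }K'.
\]
Write $B_u$ for the marginal likelihood under $\pi_u$. By \eqref{eq:robust},
every sequence $s$ of length $n$ with $\thetaML(s)\in K'$ satisfies
\begin{equation}
\label{eq:WB}
W(s)=\gamma^{-1}n^{d/2}B_{1/n}(s)\left(1+O(n^{-M})\right).
\end{equation}

\emph{Large outcomes.} Call $z\in\X$ \emph{moderate} if $|T(z)|\leq\eps t$.
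Appending at most $k$ moderate outcomes to $x$ moves the mean parameter by at
most $k\eps+O(1/t)$. We fix $\eps$ so small that the ML estimate then remains
in $K'$.

Let $x'$ be either $x$, or $xy$ with $y$ moderate, and let
$\theta'\deq\thetaML(x')\in K'$. For $1\leq j\leq k$, let $X_j\subset\X^j$ be
the set of sequences with at least one term that is not moderate. We claim
that, for $0\leq u\leq u_0$,
\begin{equation}
\label{eq:tail}
\int_{X_j}\big(W(x's)+B_u(x's)\big)\dd s\leq Ce^{-ct}\,p_{\theta'}(x').
\end{equation}
If $T$ is bounded, $X_j$ is empty for large $t$, so we may assume
\eqref{eq:E}. For $|\theta-\theta'|\leq\rho$ we have
\[
p_\theta(x's)\leq C\,p_{\theta'}(x')
\prod_{l=1}^je^{\rho|T(s_l)|}p_{\theta'}(s_l).
\]
By Markov's inequality, the product has integral $O(e^{-\rho\eps t})$ over
$X_j$. This handles the contribution of these $\theta$ to $B_u$, as well as
$W(x's)$ when $\thetaML(x's)$ lies in this ball. For
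$|\theta-\theta'|>\rho$, the contribution to $B_u$ is bounded by integrating
out $s$ and using \eqref{eq:far} with $i=1$. For the same $\theta$,
\eqref{eq:far} with $i=j+1$ gives
\[
\beta(\theta)\,p_\theta(x's)\leq Ce^{-ct}\,p_{\theta'}(x')\,
\sup(\beta g)\prod_{l=1}^j\sup_\eta\big(g(\eta)\,p_\eta(s_l)\big).
\]
The right side does not depend on $\theta$, and the product is integrable in
$s$ by \eqref{eq:E}. This handles the remaining values of $W(x's)$ and proves
\eqref{eq:tail}.

\emph{Conclusion.} By \eqref{eq:Ln}, $B_u(x')\geq
c\,t^{-d/2}p_{\theta'}(x')$. Also $\int B_u(x's)\dd s=B_u(x')$. Let $n=t+m$.
Integrating \eqref{eq:WB} over the moderate continuations and using
\eqref{eq:tail} for the others, we get, for moderate $y$,
\begin{align*}
S_m(y)&=\gamma^{-1}n^{d/2}B_{1/n}(xy)\left(1+O(t^{-M})\right),\\
Z_m&=\gamma^{-1}n^{d/2}B_{1/n}(x)\left(1+O(t^{-M})\right).
\end{align*}
Their ratio is \eqref{eq:perturbed}. The bounds on the mass of
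$\{|T|>\eps t\}$ follow from \eqref{eq:tail} with $x'=x$. Finally,
$\E_{p_\theta}|T|\leq C$ for $|\theta-\hth|\leq\rho$, and the other values of
$\theta$ have posterior mass $O(e^{-ct})$ by \eqref{eq:far}. So
$\int_{|T|\leq\eps t}|T|\,p^\pi\leq C+O(te^{-ct})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $\alpha(\theta)\deq\beta(\theta)\sqrt{\det\I(\theta)}$ and
$\ell_z(\theta)\deq\ln(p_\theta(z)/p_{\hth}(z))$, and let
$L\deq\frac1t\sum_{i=1}^t\ell_{x_i}=-G$. Let $U$ be the closed ball around
$\hth$ of a small fixed radius $\rho$. For $\eta\in\Theta$, define functions
on $U$ by
\[
\Lambda_\eta\deq\E_{z\sim p_\eta}\ell_z,\qquad\Lambda\deq\Lambda_{\hth}.
\]
By (S), the functions $\ell_z$, $L$ and $\Lambda_\eta$ are uniformly bounded
in every $C^l(U)$. As $p_\eta(z)=e^{\ell_z(\eta)}p_{\hth}(z)$, the expectation
under $p_\eta$ of a bounded function of $z$ is smooth in $\eta\in U$, with
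bounded derivatives. In particular
$\Lambda_\eta-\Lambda=O(|\eta-\hth|)$ in every $C^l(U)$, and differentiation
under the integral gives
\begin{equation}
\label{eq:bartlett}
\partial\Lambda_\eta(\eta)=0,
\qquad-\partial^2\Lambda_\eta(\eta)=\I(\eta)
\qquad(\eta\in U).
\end{equation}
By \eqref{eq:S}, the eigenvalues of $J$ are at least $2c_0$. So for $\rho$
small enough, the functions $L$ and $\Lambda$ form a tame family. Tameness is
preserved by perturbations that are small in $C^2(U)$ and bounded in every
$C^l(U)$.

\emph{Step 1: comparing $W$ with $B$.} Let $j\deq m-1$, $s\in\X^j$, and
$F\deq L+\frac1t(\ell_y+\sum_{i=1}^j\ell_{s_i})$, so that
$p_\theta(xys)=p_{\hth}(xys)\,e^{tF(\theta)}$. These $F$ are tame on $U$, and
$F(\theta_F)\geq F(\hth)=0$. Outside $U$, \eqref{eq:S} gives
\begin{equation}
\label{eq:outside}
e^{tF}\leq Ce^{-(t-kC_0)G}\leq Ce^{-ct}e^{-C_0G}.
\end{equation}
Hence $\theta_F$ is the unique ML estimate for $xys$, and
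$\Theta\setminus U$ contributes an exponentially small fraction of $B(xys)$.
Applying \eqref{eq:laplace} with $n=t$ and $\varphi=\alpha$, and inverting the
series, we find
\begin{equation}
\label{eq:WA}
W(xys)=\gamma^{-1}t^{d/2}B(xys)\Big(\sum_{b<M}t^{-b}A_b(F)+O(t^{-M})\Big).
\end{equation}
Here the functionals $A_b$ are defined by the identity of formal series
\[
\sum_{b\geq0}t^{-b}A_b(F)=
\sqrt{\frac{\det H_F}{\det\I(\theta_F)}}\,
\Big(1+\sum_{b\geq1}t^{-b}\frac{D_b^F\alpha}{\alpha(\theta_F)}\Big)^{-1}.
\]

\emph{Step 2: the derivatives of $A_b$.} Given a second function $\xi$ on $U$,
a \emph{term of type $(r,f,h)$} is a product of $A_0(F)$, a fixed smooth
function of $\theta_F$, $r$ entries of $H_F^{-1}$, $f$ partial derivatives of
$F$ at $\theta_F$, and $h$ partial derivatives of $\xi$ at $\theta_F$. We
claim that
\[
A_{b,h}(F,\xi)\deq\frac1{h!}\,
\frac{\mathrm d^h}{\mathrm d\tau^h}\Big|_{\tau=0}A_b(F+\tau\xi)
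\]
is a finite sum of terms of type $(r,f,h)$ with
\begin{equation}
\label{eq:type}
r-f=b+h,\qquad r\leq3b+2h.
\end{equation}
For $h=0$ this follows from \eqref{eq:Db}, because both constraints are
additive under products. To pass from $h$ to $h+1$, denote the derivative in
the direction $\xi$ by a dot, and let $H=H_F$. We have
\begin{gather*}
\dot\theta_F=H^{-1}\partial\xi,\qquad
\dot H=-\partial^2\xi-\partial^3F\cdot H^{-1}\partial\xi,\qquad
(H^{-1})\dot{\ }=-H^{-1}\dot HH^{-1},\\
\dot A_0=\tfrac12A_0\left(\Tr(H^{-1}\dot H)
-\dot\theta_F^\top\,\partial\ln\det\I(\theta_F)\right).
\end{gather*}
Differentiating a factor in a term therefore changes $(r,f,h)$ in one of three
ways. Replacing a derivative of $F$ with that of $\xi$ adds $(0,-1,1)$. Moving
the point of evaluation $\theta_F$ of a function, or using the first part of
$\dot H$, adds $(1,0,1)$. Using the second part of $\dot H$ adds $(2,1,1)$.
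Each of these preserves \eqref{eq:type}.

Now let $v\deq j/t=v_m$ and split the function $F$ of Step~1 as $F_v+\xi$, with
\[
F_v\deq L+v\Lambda,
\qquad
\xi\deq\frac1t\Big(\ell_y+\sum_{i=1}^j(\ell_{s_i}-\Lambda)\Big).
\]
By \eqref{eq:bartlett}, $\theta_{F_v}=\hth$ and $H_{F_v}=J+v\I$, so that
$A_0(F_v)=\sqrt{q(v)}$. The segment from $F_v$ to $F$ is tame, and
$\xi=O(1/t)$ in every $C^l(U)$. Taylor's formula thus gives
$A_b(F)=\sum_{h<M}A_{b,h}(F_v,\xi)+O(t^{-M})$, uniformly in $y$ and $s$.
Integrating \eqref{eq:WA} over $s$,
\begin{equation}
\label{eq:SmA}
S_m(y)=\gamma^{-1}t^{d/2}B(xy)
\Big(\sum_{b,h<M}t^{-b}\,\E A_{b,h}(F_v,\xi)+O(t^{-M})\Big).
\end{equation}
The expectation is under the density $B(xys)/B(xy)$ for $s$. Equivalently,
$\eta$ is drawn from the posterior given $xy$, and then $s_1,\ldots,s_j$ are
drawn independently from $p_\eta$.

\emph{Step 3: the moments of $\xi$.} Let each of
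$\lambda_1,\ldots,\lambda_h$ be a partial derivative evaluated at $\hth$. We
claim that
\begin{equation}
\label{eq:moment}
\E\prod_{i=1}^h\lambda_i(\xi)=\mu(v)
\end{equation}
for a polynomial $\mu$ of degree at most $h$ that does not depend on $j$. Its
coefficients are $O(t^{-\lceil h/2\rceil})$, and the coefficient of $v^h$ is
$\E\prod_i\lambda_i(\Lambda_\eta-\Lambda)$.

To prove this, write
\begin{equation}
\label{eq:split}
\xi=\frac1t\,\ell_y+v\,(\Lambda_\eta-\Lambda)
+\frac1t\sum_{i=1}^j(\ell_{s_i}-\Lambda_\eta)
\end{equation}
and expand the product. Consider a summand with $h_1$, $h_2$ and $h_3$ factors
of the three kinds. Given $\eta$, the last sum in \eqref{eq:split} has
i.i.d.\ centered terms. By the moment--cumulant formula, the conditional
expectation of the $h_3$ factors is a sum over their partitions into blocks of
size at least $2$. A partition with $l\leq h_3/2$ blocks contributes
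$t^{-h_3}j^l=t^{l-h_3}v^l$ times a product of joint cumulants of the
$\lambda_i(\ell_z)$ under $z\sim p_\eta$. So the left side of
\eqref{eq:moment} is a finite sum of expressions
\begin{equation}
\label{eq:monomial}
t^{-h_1-(h_3-l)}\;v^{h_2+l}\;\E\varphi(\eta)\prod\lambda_i(\ell_y),
\end{equation}
where the last product has $h_1$ bounded factors. The function $\varphi$ does
not depend on $j$ or $y$. It is bounded on $\Theta$, has bounded derivatives
on $U$, and vanishes to order $h_2$ at $\hth$. Now
\begin{equation}
\label{eq:postmean}
\E\varphi(\eta)=
\frac{\int e^{tL}e^{\ell_y}\varphi\,\alpha\dd\theta}
{\int e^{tL}e^{\ell_y}\alpha\dd\theta}
=O(t^{-\lceil h_2/2\rceil})
\end{equation}
by \eqref{eq:outside} and \eqref{eq:laplace}, because
$D_b^L(e^{\ell_y}\varphi\alpha)=0$ when $2b<h_2$. The total exponent
$h_1+\lceil h_2/2\rceil+h_3-l$ of $1/t$ is an integer and is at least $h/2$.
The degree $h_2+l$ is at most $h$, with equality only if $h_1=h_3=0$. This
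proves the claim.

\emph{Step 4: the rational structure.} By Cramer's rule, each entry of
$(J+v\I)^{-1}$ is a polynomial of degree at most $d-1$ divided by $q(v)$. The
derivatives of $F_v$ at $\hth$ are affine in $v$. So a term of type $(r,f,h)$
in $A_{b,h}(F_v,\xi)$ equals
\[
\sqrt{q(v)}\;\frac{P(v)}{q(v)^r}\prod_{i=1}^h\lambda_i(\xi),
\qquad\deg P\leq(d-1)r+f=dr-b-h,
\]
where $P$ has bounded coefficients and does not depend on $j$, $y$ or $s$. Its
contribution to the sum in \eqref{eq:SmA} is $\sqrt q\;t^{-b}P\mu/q^r$, and
$\deg(P\mu)\leq dr-b$. Let $i\deq b+\lceil h/2\rceil\leq2M$. The coefficients
of $t^{-b}P\mu$ are $O(t^{-i})$, and $r\leq4i$ by \eqref{eq:type}. Multiply
numerator and denominator by $q^{4i-r}$ and group the terms according to $i$.
The only term with $i=0$ is $A_0(F_v)=\sqrt q$. This gives \eqref{eq:Sm} and
\eqref{eq:R}.

Finally, let $v\to\infty$ in the rational function $R$ just constructed. The
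terms with $b\geq1$ tend to $0$ by the degree bound. In a term with $b=0$ we
have $r=f+h$, while
\[
v\,(J+v\I)^{-1}\to H_\Lambda^{-1},
\qquad\frac{F_v}{v}\to\Lambda,
\qquad\frac{\mu(v)}{v^h}\to\E\prod_i\lambda_i(\Lambda_\eta-\Lambda).
\]
Since $\theta_\Lambda=\hth$ and $A_0(\Lambda)=1$, it follows that
\[
\lim_{v\to\infty}R(v,y)=
\E\sum_{h<M}A_{0,h}(\Lambda,\Lambda_\eta-\Lambda).
\]
The sum on the right is bounded over $\eta\in\Theta$. For $\eta$ near $\hth$
it equals $A_0(\Lambda_\eta)+O(|\eta-\hth|^M)$ by Taylor's formula, and
$A_0(\Lambda_\eta)=1$ by \eqref{eq:bartlett}. The posterior density of $\eta$
is at most $Ct^{d/2}e^{-ct|\eta-\hth|^2}$ on $U$, and the posterior mass
outside $U$ is exponentially small. So the limit is $1+O(t^{-M/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\mu_1,\ldots,\mu_{2k+2}$ be the probabilities of the letters. Group
the letters into $k+1$ pairs, set $\delta_i\deq\mu_{2i+1}-\mu_{2i+2}$ for
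$0\leq i\leq k$, and let
\[
\beta_\pm\deq1\pm\tfrac12\,\delta_0\,\delta_1^2\cdots\delta_k^2.
\]
A sequence $s$ of length at most $k$ misses one of the pairs. The two letters
of that pair have equal counts in $xs$, so $\beta_\pm=1$ at $\thetaML(xs)$.

The Jeffreys posterior given $x$ is the symmetric Dirichlet distribution with
parameter $a=t/(2k+2)+1/2$. Let $\E$ denote expectation under it. Exchanging
the letters $1$ and $2$ shows that $\E\beta_\pm=1$ and $\E\delta_0=0$. Hence
\[
p^{\pi_\pm}(1)-p^{\pi_\pm}(2)=\E(\delta_0\beta_\pm)
=\pm\tfrac12\,\E\prod_{i=0}^k\delta_i^2.
\]
Write $\mu_i=\Gamma_i/\Sigma$, where the $\Gamma_i$ are independent
$\mathrm{Gamma}(a)$ variables with sum $\Sigma$. Then $\Sigma$ is
$\mathrm{Gamma}(t+k+1)$ and is independent of $\mu$, and
$\E(\Gamma_1-\Gamma_2)^2=2a$. Therefore
\[
\E\prod_{i=0}^k\delta_i^2
=\frac{(2a)^{k+1}}{\prod_{l=0}^{2k+1}(t+k+1+l)}
\sim\frac1{((k+1)t)^{k+1}},
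\]
which proves (a).

(b) We start with the one-dimensional model
\[
p_\theta(z)=\exp\left(\theta z+\theta^2z^2/2-\psi(\theta)\right),
\qquad z\in\{-1,0,1\}.
\]
Here $\psi(\theta)=\ln(1+2e^{\theta^2/2}\cosh\theta)$, so $\psi''(0)=4/3$ and
$\I(0)=2/3$. Let $\Theta$ be a bounded interval around $0$ on which
$\psi''\geq7/6$, so that all log-likelihoods are uniformly concave. Take a
sample in which $1$ and $-1$ are equally frequent and together make up a
fraction $\zeta$ of the outcomes. Then $\hth=0$, $J=4/3-\zeta$, and (S) holds
with the Jeffreys prior.

For a function $f$ of $y$, let $\Delta f\deq\frac12(f(1)+f(-1))-f(0)$. We
compute $\Delta R$ from the monomials \eqref{eq:monomial}, with $M=d+1$.
Apply \eqref{eq:laplace} to the ratio in \eqref{eq:postmean}, with
$\varphi-\varphi(0)$ in place of $\varphi$. In the term of order $1/t$, at
most one derivative falls on $e^{\ell_y}$. Since $\ell_y(0)=0$ and
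$\ell_y'(0)=y$, this term is affine in $y$. So
$\Delta\E\varphi(\eta)=O(t^{-2})$, and the monomials with $h_1=0$ contribute
$O(t^{-2})$ to $\Delta R$. Those with $h_1\geq1$ also contribute $O(t^{-2})$,
unless $b=0$ and $h=h_1=1$. These last ones add up to
$A_{0,1}(F_v,\ell_y)/(t\sqrt q)$, which is linear in $\ell_y$. We have
$\Delta\ell_y(\theta)=\theta^2/2$. Adding $\tau\theta^2/2$ to $F_v$ leaves its
critical point at $0$ and lowers $H_{F_v}$ by $\tau$. Therefore
\[
\Delta R(v,\cdot)=-\frac1{2t\,(J+v\I)}+O(t^{-2}),
\qquad\bar R(v)=1+O(1/t).
\]
Both estimates hold in $C^d([0,1])$, since they come from bounds on the
coefficients of rational functions with denominators powers of $q$.

By \eqref{eq:Sm} and \eqref{eq:Zm},
$p^{(m)}(y)/p^\pi(y)=R(v_m,y)/\bar R(v_m)+O(t^{-d-1})$. Define
$\Psi(v_m)\deq-2t\,\Delta(p^{(m)}/p^\pi)$ for $m\leq d$. A divided difference
of order $i$ at these nodes amplifies errors by $O(t^i)$, so
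\begin{equation}
\label{eq:divdiff}
\Psi[v_1,\ldots,v_{i+1}]=\frac{(-2/3)^i}{J^{i+1}}+O(1/t),
\qquad0\leq i\leq d-1.
\end{equation}

Now take the product of $d$ copies of this model. Let $t$ be a multiple of
$2d$, and use the fraction $\zeta=a/d$ in coordinate $a=1,\ldots,d$. The
corresponding values $J_a$ are distinct. Both $p^{(m)}$ and $p^\pi$ are
products of the one-dimensional predictors $p_a^{(m)}$ and $p_a^\pi$. Let
$\Psi_a$ be the function above for coordinate $a$. Newton's interpolation
formula gives
\[
\sum_{m=1}^dw_m\Psi_a(v_m)=\sum_{i=0}^{d-1}\nu_i\,\Psi_a[v_1,\ldots,v_{i+1}],
\qquad\nu_i\deq\sum_{m=1}^dw_m\prod_{l=1}^i(v_m-v_l),
\]
and $\nu_0=1$. By \eqref{eq:divdiff}, the $d\times d$ matrix of divided
differences converges to a Vandermonde matrix with rescaled rows and columns,
which is invertible. So for large $t$ and any weights $w_m$, there is a
coordinate $a$ with $|\sum_mw_m\Psi_a(v_m)|\geq c|\nu|\geq c$. Since
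$\Delta1=0$, this says that
\[
\left|\Delta\left(\frac{\sum_mw_m\,p_a^{(m)}-p_a^\pi}{p_a^\pi}\right)\right|
\geq\frac c{2t}.
\]
As $p_a^\pi(y)\to1/3$ for each $y$, the $a$-th marginals of
$\sum_mw_mp^{(m)}$ and $p^\pi$ are at $L^1$ distance at least a constant times
$1/t$. Taking marginals does not increase this distance, so (b) follows.
\end{proof}

\end{document}
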